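# A Short Consistency Proof, With the Sharp Range of Penalties, for the Segmentation of Compositional and Categorical Time Series

Claude

*Autonomous unpublished manuscript*

**Keywords:** change-point detection | compositional time series | consistency | dependent noise | minimal penalty

## ABSTRACT

A signal with values in the probability simplex can be segmented by minimizing an entropy cost plus a penalty $\beta_n$ per change. The main theorem of Truong and Runge (2024) asserts that this estimator is consistent for $n^{h-1}\ll\beta_n\ll n$, provided sums of $m$ consecutive noise terms have variance $O(m^h)$, with $1\le h<2$. That statement cannot be proved as printed: we show that it is false for every $h$, and that it already fails for fair coin tosses. Under the same noise assumption, the conclusion is guaranteed if and only if $n^{1/(3-h)}\ll\beta_n\ll n$. We prove consistency on this whole range in about one page, without citing any result on change-points. The proof compares the optimal segmentation with two competitors and applies Chebyshev's inequality to dyadic intervals. We also derive the pruning rule of the same paper without duality.

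## 1 | Introduction

Penalized cost minimization is a standard way of cutting a time series into homogeneous regimes. Its basic guarantee is consistency: on long signals, it should return the right number of changes at nearly the right positions. Truong and Runge (2024) studied this approach for compositional signals, whose samples are vectors of proportions, and for categorical signals. They obtain their consistency statement from Theorem 3.1 of Lavielle (1999), a general result on minimum contrast estimation, which carries all the probabilistic work.

Direct proofs exist for related estimators, mostly with a least squares cost. Yao (1988) and Yao and Au (1989) treat independent noise and a bounded number of changes; see Fearnhead and Fryzlewicz (2024) for an exposition. Lavielle and Moulines (2000) handle dependence with an inequality of Hájek–Rényi type. For independent data, Boysen et al. (2009), Garreau and Arlot (2018) and Wang, Yu, and Rinaldo (2020) need no bound on the number of changes. The last of these proofs proceeds by cases on how many true changes an estimated segment contains. Zheng, Eckley, and Fearnhead (2022) reduce consistency for general costs to conditions on regions with at most one change.

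Several of our devices come from this literature. Refining a segmentation, placing a window around a missed change and measuring noise by its largest standardized sum all appear in Yao and Au (1989). Boysen et al. (2009, Lemmas A.1 and A.3) charge that maximum once per segment and test a minimizer by inserting cuts. Jia and Diaz-Rodriguez (2026) also argue by inserting cuts. The cost at the true parameters is used as a benchmark by Zheng, Eckley, and Fearnhead (2022). Splitting intervals into dyadic pieces is the classical idea of Rademacher and Menshov.

This note makes three contributions:

- It gives a short, self-contained consistency proof. The proof needs no uniform law of large numbers over parameters, no Hájek–Rényi inequality, no preliminary study with a known number of changes and no classification of estimated segments.
- It shows that the published penalty condition is insufficient and replaces it with a necessary and sufficient one. To our knowledge, the threshold $n^{1/(3-h)}$ is new in this problem.
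- It verifies the DuST pruning rule in a few lines.

Section 2 sets out the model and the consistency results. Section 3 deals with pruning. Appendix A contains the consistency proof, and Appendix B shows that its range of penalties cannot be enlarged.

## 2 | Consistent Segmentation of Compositional Signals

### 2.1 | Model

The observations $y_1,\dots,y_n$ are random points of the simplex $\Delta=\{q\in[0,1]^D:\sum_i q_i=1\}$. There are indices $0=t_0^\star<t_1^\star<\dots<t_{K^\star+1}^\star=n$ such that

$$\mathbb E y_t=p^{\star(k+1)}\quad\text{for } t_k^\star<t\le t_{k+1}^\star, \tag{1}$$

and consecutive means are distinct.

We work in the usual asymptotic regime. The dimension $D$, the number $K^\star$ and the means are fixed. Every true segment has length at least $\delta n$ for some fixed $\delta>0$, as happens for large $n$ when the ratios $t_k^\star/n$ converge to distinct points of $(0,1)$. The law of the signal may depend on $n$. The means may lie on the boundary of $\Delta$, and $\rho$ denotes their smallest non-zero coordinate.

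### 2.2 | Estimator

Intervals $I=(a,b]$ are sets of integers, $\bar y_I$ is the average of the signal on $I$, and $\|\cdot\|$ is the Euclidean norm. With $0\log0=0$, put

$$c(I,p)=-\sum_{t\in I}y_t^\top\log p,\qquad c(I)=\min_{p\in\Delta}c(I,p).$$

A set of cuts $\mathcal T\subseteq\{1,\dots,n-1\}$ divides $(0,n]$ into $|\mathcal T|+1$ segments. Let $Q(\mathcal T)$ be the sum of their costs $c(I)$, and let $\mathcal T^\star=\{t_1^\star,\dots,t^\star_{K^\star}\}$.

**Definition 1.** Given $\beta_n>0$, the estimator $\widehat{\mathcal T}=\{\hat t_1<\dots<\hat t_{\widehat K}\}$ is any minimizer of $Q(\mathcal T)+\beta_n|\mathcal T|$.

We use two elementary properties of the cost. First, *adding a cut never increases $Q$*, because both new segments may keep the parameter of the old one.

Second, suppose that $u=\bar y_I$ vanishes wherever $p$ does (otherwise $c(I,p)=\infty$). Let $H(u)=-\sum_iu_i\log u_i$ be its entropy. The bounds $1-1/x\le\log x\le x-1$ give

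$$0\le c(I,p)-|I|H(u)=|I|\sum_{u_i>0}u_i\log\frac{u_i}{p_i}\le|I|\sum_{p_i>0}\frac{(u_i-p_i)^2}{p_i}. \tag{2}$$

The lower bound is Gibbs' inequality. It shows that $c(I)=|I|H(\bar y_I)$.

### 2.3 | Theoretical Study

The noise assumption is that of Truong and Runge (2024).

**Assumption 1.** There is $h\in[1,2)$ with the following property. For each $p\in\Delta$ with positive coordinates, the variables $z_t(p)=-(y_t-\mathbb Ey_t)^\top\log p$ satisfy

$$\mathbb E\Big[\Big(\sum_{t\in I}z_t(p)\Big)^2\Big]\le C(p)\,|I|^h\quad\text{for all intervals } I\subseteq(0,n],$$

where $C(p)$ depends only on $p$.

Positivity of $p$ is implicit in the source, since it is needed for $z_t(p)$ to be finite. As noted there, independent observations satisfy the assumption with $h=1$.

We call the estimator *consistent* if, for every $\epsilon>0$,

$$\mathbb P\big(\widehat K=K^\star\text{ and }|\hat t_k-t_k^\star|<\epsilon n\text{ for all }k\big)\to1. \tag{3}$$

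Theorem 1 of Truong and Runge (2024) asserts (3) under Assumption 1 whenever

$$\beta_n/n\to0\quad\text{and}\quad\beta_n/n^{h-1}\to\infty. \tag{4}$$

For $h=1$, this allows the penalty to grow arbitrarily slowly. In Gaussian models, such penalties are known to create false detections (Verzelen et al. 2023). Here they do so because a random sequence contains long runs (Erdős and Rényi 1970).

**Proposition 1 (The published statement is false).** *Let $x_1,x_2,\dots$ be independent uniform signs, and let $y_t=\big(\frac{1+x_t}2,\frac{1-x_t}2\big)$. Take $\beta_n=\frac15\log n$ for $n\ge2$. Then $K^\star=0$, and both Assumption 1 and (4) hold with $h=1$. However, $\mathbb P(\widehat K=0)\to0$.*

*Proof.* Only the last claim needs proof. Write $X_n=x_1+\dots+x_n$. The parameter $(\frac12,\frac12)$ costs $\log2$ per sample, so (2) gives $Q(\emptyset)\ge n\log2-X_n^2/n$. A constant run of length $\ell$ has cost zero, so isolating it gives a penalized cost of at most $(n-\ell)\log2+2\beta_n$. Hence, for any sequence of signs containing such a run,

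$$\widehat K=0\ \Longrightarrow\ X_n^2/n\ge\ell\log2-2\beta_n. \tag{5}$$

Take $\ell=\lceil\frac12\log_2n\rceil$. Each of $\lfloor n/\ell\rfloor$ disjoint blocks of length $\ell$ is constant with probability $2^{1-\ell}\ge n^{-1/2}$, independently of the others. So a run exists with probability tending to one. The right side of (5) is at least $\frac1{10}\log n$, whereas $\mathbb E[X_n^2/n]=1$. Markov's inequality concludes the proof. □

The corrected theorem changes only the lower bound on the penalty. Its proof is in Appendix A.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) If $\beta_n/n\to0$, then for every $\epsilon>0$, with probability tending to one, each true change-point is at distance less than $\epsilon n$ from an estimated one.*

*(ii) There is a constant $C_0$, independent of $n$ and $\beta_n$, such that $\mathbb P(\widehat K>K^\star)\le C_0\,n/\beta_n^{3-h}$.*

*Consequently, the estimator is consistent whenever*

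$$\beta_n/n\to0\quad\text{and}\quad\beta_n/n^{1/(3-h)}\to\infty. \tag{6}$$

The next result, proved in Appendix B, shows that Theorem 1 covers every penalty sequence for which the published assertion is true.

**Proposition 2 (Sharpness).** *Fix $h\in[1,2)$ and a positive sequence $(\beta_n)$ that violates (6). There is a model with $D=2$, satisfying Assumption 1 with this $h$, for which $\mathbb P(\widehat K=K^\star)\to0$ along a subsequence.*

Since

$$\frac1{3-h}-(h-1)=\frac{(2-h)^2}{3-h}>0, \tag{7}$$

the penalty $\beta_n=n^{1/(3-h)}$ satisfies (4) and violates (6). The published statement therefore fails for every $h$. The false detections are forced by a competitor with at most two cuts, so imposing $K\le K_{\max}$ with $K_{\max}\ge2$ would not repair it. These counterexamples concern the statement of Truong and Runge. We have not re-examined Lavielle's theorem under its own hypotheses.

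**Remark 1.** Stronger noise assumptions allow smaller penalties, with the same proof. For independent $Y_1,\dots,Y_m\in[0,1]$, Hoeffding (1963) gives $\mathbb P(|\sum_t(Y_t-\mathbb EY_t)|\ge s)\le2e^{-2s^2/m}$. For independent observations, the maximum $M_n$ of Appendix A thus satisfies $\mathbb P(M_n\ge Dx)\le Dn(n+1)e^{-2x}$. Using this in place of Section A.3 gives consistency for $\log n\ll\beta_n\ll n$.

## 3 | Pruning for Large Compositional Signals

This section concerns the computation of the estimator and is not used in the proof of Theorem 1.

### 3.1 | Related Work on Pruning

The estimator is computed with the recursion of Jackson et al. (2005):

$$V_0=0,\qquad V_m=\min_{0\le s<m}\big[V_s+c((s,m])+\beta\big]. \tag{8}$$

A pruning rule discards indices $s$ that can no longer attain this minimum. Killick, Fearnhead, and Eckley (2012) compare $s$ with the current time $t$. The DuST rule (Truong and Runge 2024, Proposition 2) also uses an earlier index $s'$. It is derived there, and extended by Runge, Truong, and Querné (2025), through the Lagrange dual of a non-convex problem.

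### 3.2 | DuST Without Duality

The argument below is their weak duality bound, written directly as a weighted sum of two comparisons. Let $S_{a..b}=y_{a+1}+\dots+y_b$.

**Proposition 3.** *Let $s'<s<t$ and $\mu\ge0$. Suppose that $w=S_{s..t}-\mu S_{s'..s}$ has non-negative coordinates and that their sum $\lambda=(t-s)-\mu(s-s')$ is positive. If*

$$\lambda H(w/\lambda)>V_t-V_s-\mu(V_s-V_{s'}), \tag{9}$$

*then $s$ does not attain the minimum in (8) for any $m\ge t$.*

*Proof.* Suppose that it does, and put $q=\bar y_{(s,m]}$. For every $a\le m$,

$$V_s+c((s,m],q)\le V_a+c((a,m],q).$$

For $a<m$ this follows from minimality, and for $a=m$ it holds because the left side equals $V_m-\beta$. Taking $a=t$ and $a=s'$, and cancelling finite terms, gives

$$c((s,t],q)\le V_t-V_s,\qquad c((s',s],q)\ge V_s-V_{s'}.$$

If $\mu>0$, the second cost is finite because $w\ge0$. If $\mu=0$, it is not needed. By Gibbs' inequality,

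$$\lambda H(w/\lambda)\le-w^\top\log q\le V_t-V_s-\mu(V_s-V_{s'}),$$

which contradicts (9). □

The condition $w\ge0$ is the one imposed in Appendix B of the source. The ratio in its Equation (18) should be inverted to agree with it.

## 4 | Conclusion

Under the variance bound of Assumption 1, the penalized entropy estimator is guaranteed to be consistent exactly when $n^{1/(3-h)}\ll\beta_n\ll n$. Missed changes are excluded by inserting three cuts, and extra changes by comparison with the true segmentation. The lower threshold is the length of the constant runs that the assumption still permits in a signal without any change.

## Appendix A

## Proof of Theorem 1

Put

$$Z_I=\sum_{t\in I}(y_t-\mathbb Ey_t),\qquad M_n=\max_I\frac{\|Z_I\|^2}{|I|},$$

where the maximum is over non-empty intervals $I\subseteq(0,n]$.

The coordinates of $y_t-\mathbb Ey_t$ sum to zero. So its $i$th coordinate equals $z_t(p)$ when $p$ is proportional to $(1,\dots,1,e^{-1},1,\dots,1)$, with $e^{-1}$ in position $i$. Summing Assumption 1 over these $D$ choices gives a constant $C$ such that

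$$\mathbb E\|Z_I\|^2\le C|I|^h. \tag{A1}$$

### A.1 | No Change Is Missed

We may assume $\epsilon<\delta/2$. Let $t=t_k^\star$ be a true change-point, and set $r=\lfloor\epsilon n\rfloor$, $I=(t-r,t]$ and $J=(t,t+r]$.

Suppose that no estimated change-point is at distance less than $r$ from $t$. Add the cuts $t-r$ and $t+r$ to $\widehat{\mathcal T}$. This does not increase $Q$, and it makes $I\cup J$ a segment. Then add the cut $t$, which lowers $Q$ by $c(I\cup J)-c(I)-c(J)$. By optimality, three cuts cannot lower $Q$ by more than $3\beta_n$. Dividing by $r$,

$$2H\Big(\frac{\bar y_I+\bar y_J}2\Big)-H(\bar y_I)-H(\bar y_J)\le\frac{3\beta_n}r. \tag{A2}$$

The intervals $I$ and $J$ are not random, and $h<2$. So (A1) shows that $\bar y_I\to p^{\star(k)}$ and $\bar y_J\to p^{\star(k+1)}$ in probability. These limits differ, and $H$ is continuous and strictly concave on $\Delta$. The left side of (A2) therefore tends in probability to a positive constant, while the right side tends to zero. Hence the probability of (A2) tends to zero. A union bound over the $K^\star$ changes proves (i).

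### A.2 | An Extra Change Requires Large Noise

Let $L=-\sum_{t=1}^ny_t^\top\log\mathbb Ey_t$ be the cost at the true means, so that $Q(\mathcal T^\star)\le L$. Almost surely, $y_t$ vanishes wherever its mean does, so $L$ is finite.

The cuts $\widehat{\mathcal T}\cup\mathcal T^\star$ produce at most $\widehat K+K^\star+1$ segments. On each such segment $I$, the mean is a constant $p$, and (2) gives $c(I)\ge c(I,p)-M_n/\rho$. Summing over segments, removing cuts and using optimality,

$$L-(\widehat K+K^\star+1)\frac{M_n}\rho\ \le\ Q(\widehat{\mathcal T}\cup\mathcal T^\star)\ \le\ Q(\widehat{\mathcal T})\ \le\ L-(\widehat K-K^\star)\beta_n.$$

If $\widehat K>K^\star$, then $\widehat K+K^\star+1\le(2K^\star+2)(\widehat K-K^\star)$. Therefore

$$\widehat K>K^\star\ \Longrightarrow\ M_n\ge\frac{\rho\,\beta_n}{2K^\star+2}. \tag{A3}$$

### A.3 | Large Noise Is Unlikely

Fix $x>0$. Call a dyadic interval $J=(i2^j,(i+1)2^j]\subseteq(0,n]$, with integers $i,j\ge0$, *bad* if $\|Z_J\|^2>x|J|$. The simplex has diameter at most $\sqrt2$, so $\|Z_J\|^2\le2|J|^2$, and a bad interval must be longer than $x/2$. There are at most $n/2^j$ dyadic intervals of length $2^j$. By (A1) and Chebyshev's inequality,

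$$\mathbb P(\text{some dyadic interval is bad})\le\sum_{j:\,2^j>x/2}\frac n{2^j}\cdot\frac{C2^{j(h-1)}}x\le C'\,n\,x^{h-3},$$

where $C'=2^{2-h}C/(1-2^{h-2})$.

Every interval $I$ is the disjoint union of its maximal dyadic subintervals. At most two of these have any given length, since a dyadic interval with both neighbours of that length inside $I$ is not maximal. So, if no dyadic interval is bad,

$$\|Z_I\|\le2\sum_{j:\,2^j\le|I|}\sqrt{x2^j}\le\frac{2\sqrt{x|I|}}{1-2^{-1/2}}<7\sqrt{x|I|}\quad\text{for all }I.$$

Thus $\mathbb P(M_n\ge49x)\le C'nx^{h-3}$. Together with (A3), this proves (ii).

Finally, assume (6) and take $\epsilon<\delta/2$. With probability tending to one, each of the $K^\star$ disjoint windows $(t_k^\star-\epsilon n,\,t_k^\star+\epsilon n)$ contains an estimated change-point by (i), and $\widehat K\le K^\star$ by (ii). Then $\widehat K=K^\star$ and the $k$th window contains $\hat t_k$, which is (3). □

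## Appendix B

## Proof of Proposition 2

Put $\gamma=1/(3-h)<1$. If (6) fails, then along some subsequence either $\beta_n\ge\eta n$ for a constant $\eta>0$, or $\beta_n\le Bn^\gamma$ for a constant $B\ge1$. We restrict $n$ to that subsequence.

### B.1 | Penalties That Are Too Large

Choose $p\ne(\frac12,\frac12)$ with $H(p)>\log2-\eta$. Consider the noiseless signal equal to $p$ for $t\le n/2$ and to $(\frac12,\frac12)$ afterwards. It satisfies Assumption 1 and has $K^\star=1$.

Adding all possible cuts shows that $Q(\mathcal T)\ge\sum_tH(y_t)>n\log2-\eta n$ for every $\mathcal T$. On the other hand, $Q(\emptyset)\le n\log2$. Since $\beta_n\ge\eta n$, we get $\widehat K=0$.

### B.2 | Penalties That Are Too Small

We plant long runs in a sequence of coin tosses. Let $A=24B$ and $\ell_j=\lceil A2^{j\gamma}\rceil$, and choose $j_0$ such that $\ell_j\le2^j$ for all $j\ge j_0$. For each such $j$, fix $N_j=\lfloor2^j/\ell_j\rfloor\ge2^{j-1}/\ell_j$ disjoint blocks of $\ell_j$ consecutive indices inside $(2^j,2^{j+1}]$.

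Start from independent uniform signs. For each $j\ge j_0$, select one of the $N_j$ blocks uniformly, independently of everything else, and overwrite all its signs with its first one. Call the resulting sequence $(x_t)$, and define $y_t$ and $X_n$ as in Proposition 1. Every $x_t$ is centred, so $K^\star=0$.

*Assumption 1 holds.* For $s\ne t$, we have $\mathbb E[x_sx_t]=1/N_j$ if $s$ and $t$ lie in the same block of $(2^j,2^{j+1}]$. If they share no block, then $\mathbb E[x_sx_t]=0$. Let $I$ be an interval of length $m$. Since $\min(m,\ell_j)\le m^{h-1}\ell_j^{2-h}$ and $\ell_j\le2A2^{j\gamma}$,

$$\mathbb E\Big[\Big(\sum_{t\in I}x_t\Big)^2\Big]\le m+m\sup_{j\ge j_0}\frac{\min(m,\ell_j)}{N_j}\le m+m^h\sup_{j\ge j_0}\frac{2\ell_j^{3-h}}{2^j}\le(1+8A^2)\,m^h. \tag{B1}$$

As $z_t(p)=-\frac12x_t\log(p_1/p_2)$, this is Assumption 1.

*The estimator fails.* For large $n$, take $j\ge j_0$ with $2^{j+1}\le n<2^{j+2}$. The first $n$ signs contain a constant run of length $\ell_j\ge An^\gamma/4=6Bn^\gamma$. Since $6\log2>4$, implication (5) shows that $\widehat K=0$ forces $X_n^2/n\ge2Bn^\gamma$. By Markov's inequality, (B1) and (7),

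$$\mathbb P(\widehat K=0)\le\frac{1+8A^2}{2B}\,n^{h-1-\gamma}\to0.\qquad\square$$
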